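# Single Index Regression with a Wrong Index: Exact Rate Exponents for Curves Driven by a Discrete Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Kernel theory for the single functional index model assumes that the estimator uses the true index. We determine how far this assumption can be dropped for curves depending analytically on an AR(1) process with coefficient $1/b$, $b$ an integer, and innovations on $\{0,\dots,m\}$. The noise is Gaussian, and the index is any one whose score function is neither periodic nor symmetric. Let $d$ be the dimension of the stationary law and $\Delta$ the symmetrized Kullback–Leibler rate between its digits and uniform digits. Suppose $\Delta>0$. At almost every point that shares its score with another point, the kernel estimator of a $\beta$-Hölder regression ($\beta\le1$) has optimal worst-case rate $n^{-\gamma/(2\gamma+d)+o(1)}$, with $\gamma=\min(\beta,\Delta)$. No monotone local average does better. An estimator using lagged scores attains the minimax exponent $\beta/(2\beta+d)$. For the quasi-associated design simulated by Bouzebda, Laksaci and Mohammedi we prove $\Delta>1$, so that such an index costs nothing in the exponent.

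**Keywords:**

- *single functional index model; misspecification; quasi-association; lower bounds; self-similar measures; normal numbers.*

**AMS Subject Classification:**

- 62G08, 62G20, 62M10, 28A80.

## 1. INTRODUCTION

In the single functional index model, a response depends on a curve $X$ only through a score $\langle\theta,X\rangle$. Kernel estimation in this model goes back to [12], and data-driven choices of $\theta$ are studied in [1] and [18]. Bouzebda, Laksaci and Mohammedi [6] give an almost complete rate and a central limit theorem for quasi-associated observations. Both require the regression to be a Hölder function of the score used by the estimator.

This requirement looks indispensable, since a wrong index averages the responses of distant curves that happen to have close scores. The quasi-associated example of [6] shows otherwise. Its curves are driven by $W_i=W_{i-1}/10+\xi_i$ with binomial innovations, a non-mixing process of the type studied in [2]. We prove that, on this design, the kernel estimator attains the minimax exponent at almost every point for every index outside an explicit proper subspace.

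We treat all coefficients $1/b$ and all innovation laws with support $\{0,\dots,m\}$. The stationary law gives mass about $h^d$ to a ball of radius $h$ around a typical point. Any other point with the same score turns out to be a normal number in base $b$, and a ball around it has mass about $h^D$, where $d\le1\le D$. The fraction of false neighbours is therefore about $h^{\Delta}$, with $\Delta=D-d$. This exponent depends on neither the index nor the shape of the curves. Under the assumptions of Section 3, and for $\Delta>0$, we deduce:

- the exact exponent of the kernel estimator, with a lower bound for all monotone local averages;
- the threshold bandwidth exponent for centred asymptotic normality;
- an estimator, still based on the wrong scores, that attains the minimax exponent however small $\Delta$ is.

The closest results concern projections of measures. Barański, Gutman and Śpiewak [3] show that almost every linear functional is almost surely injective for a measure of dimension less than one. Their quantitative results [4, 5] hold for almost every functional and require the *support* to have dimension less than one. Here the index is prescribed, and the support is a whole arc when $m\ge b-1$. The rate $n^{-\beta/(2\beta+d)}$ is familiar when the full covariate is used, see [16].

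Several of our tools come from fractal geometry. The normality of nonlinear images of self-similar measures is due to Kaufman, Hochman and Shmerkin [14], and Mosquera and Shmerkin [17]. Related singularity results are in [13]. Our qualitative Theorem 4.1 is a short consequence of that work. Matrix products for overlapping self-similar measures are standard [11], and their growth along generic sequences is studied in [10]. Detecting false neighbours through time lags is an idea of [15]. What we believe to be new is the exponent $\Delta$, the matching bounds that it governs, and the removal of the resulting loss.

Sections 2 and 3 give the model and the assumptions. Section 4 states the theorems and derives them from five lemmas. Section 5 discusses them, and Section 6 treats the design of [6]. The lemmas are proved in Section 7.

## 2. MODEL AND ESTIMATORS

Let $H$ be a separable Hilbert space and $\Gamma:\mathbb R\to H$ a measurable map. We consider the stationary model

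$$W_i=\frac{W_{i-1}}b+\xi_i=\sum_{j\ge0}b^{-j}\xi_{i-j},\qquad X_i=\Gamma(W_i),\qquad Y_i=f(W_i)+\varepsilon_i. \tag{2.1}$$

A regression operator $r$ on $H$ corresponds to $f=r\circ\Gamma$. We fix an index $\theta\in H$, unrelated to $r$, and put

$$\phi(u)=\langle\theta,\Gamma(u)\rangle,\qquad Z_i=\langle\theta,X_i\rangle=\phi(W_i).$$

The aim is to estimate $f(w)$, the regression at the curve $x=\Gamma(w)$, from its score $z=\phi(w)$ and the pairs $(Z_i,Y_i)_{i\le n}$. The kernel estimator is

$$\widehat r_n=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{|Z_i-z|}{h_n}\Big). \tag{2.2}$$

A ratio with zero denominator is replaced by the mean of the $Y_i$.

**Definition 2.1.** A *monotone average* is an estimator $\sum_i\omega_iY_i$ whose weights are nonnegative, sum to one, are measurable functions of $W_1,\dots,W_n$, and satisfy $\omega_i\ge\omega_j$ whenever $|Z_i-z|\le|Z_j-z|$.

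This covers (2.2) with any nonnegative nonincreasing kernel and any bandwidth chosen from the curves. In particular, it covers nearest neighbour estimators.

**Definition 2.2.** Let $L_n=\lceil\log\log n\rceil$. Give each $i\in\{L_n+1,\dots,n\}$ the label
$$\big(\lfloor L_nZ_{i-1}\rfloor,\dots,\lfloor L_nZ_{i-L_n}\rfloor\big).$$
Select the label with the largest total weight $\sum K_i$, breaking ties lexicographically. The *screened estimator* $\widetilde r_n$ is (2.2) with both sums restricted to that label.

## 3. ASSUMPTIONS AND NOTATION

Let $\mu$ be the law of $W_0$. It is carried by $I=[0,bm/(b-1)]$. Let $\nu$ be the law of $W_0$ modulo 1. For a word $v=a_1\dots a_J$ in the digits $0,\dots,b-1$, let $[v]\subset[0,1)$ be the interval of numbers whose expansion begins with $v$. Define

$$d=\lim_{J\to\infty}\frac{-1}J\sum_{|v|=J}\nu[v]\log_b\nu[v],\qquad D=\lim_{J\to\infty}\frac{-1}J\sum_{|v|=J}b^{-J}\log_b\nu[v],\qquad \Delta=D-d.$$

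The limits exist by Lemma 4.1, and $D$ may be infinite. Our assumptions are as follows.

**(H₁)** $b\ge2$ and $m\ge1$ are integers. The $\xi_i$ are i.i.d. on $\{0,\dots,m\}$, and $p_e=\mathbb P(\xi_0=e)>0$ for each $e$ in this set. We put $p_e=0$ for other integers.

**(H₂)** The function $\phi$ is real analytic on $\mathbb R$ and has no nonzero period. There is no interior point $s$ of $I$ with $\phi(2s-u)=\phi(u)$ for all $u$.

**(H₃)** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the $\xi_i$.

**(H₄)** The function $f$ is Borel and bounded on $I$, and $|f(u)-f(w)|\le C|u-w|^\beta$ on $I$, where $0<\beta\le1$.

**(H₅)** The kernel is nonincreasing on $[0,\infty)$, with $K(0)=1$, $K(1/2)>0$ and $K(t)=0$ for $t>1$. The bandwidth is $h_n=n^{-\alpha}$, with $0<\alpha<1/d$.

A *partner* of $w$ is a point $w'\in I\setminus\{w\}$ with $\phi(w')=\phi(w)$. We set

$$\gamma=\begin{cases}\min(\beta,\Delta)&\text{if } w \text{ has a partner},\\ \beta&\text{otherwise}.\end{cases}$$

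A number is *normal* if every word of length $J$ has frequency $b^{-J}$ in its base $b$ expansion. We write $B(u,t)=[u-t,u+t]$. Constants $c,C>0$ may depend on the model, on $\theta$ and on $w$.

An assertion holds *almost completely* (a.co.) if its failure probabilities are summable in $n$. An assertion with $o(1)$ in an exponent holds a.co. if it does so for every fixed tolerance in that exponent.

**Some comments on the assumptions**

Conditions (H₁) and (H₃) follow the simulation in [6], and are narrower than the general setting of that paper. Condition (H₂) replaces the assumption that $\theta$ is the true index. Some such condition is needed: if $\mu$ and $\phi$ are both symmetric about the centre of $I$, the score cannot distinguish a point from its mirror image.

When $\Delta>0$, the small ball probability $\mathbb P(|Z_0-z|\le h)$ will be $h^{d+o(1)}$ with $d<1$. It is then not differentiable at zero, so the theorems of [6] do not apply even with the true index. We do not use them.

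## 4. MAIN RESULTS

### 4.1. What the score determines

**Theorem 4.1.** *Assume* (H₁) *and* (H₂).

(i) *If $\Delta>0$, then $W_0$ is almost surely a Borel function of $Z_0$. Thus, for every Borel $f$, (2.1) is a single index model with index $\theta$ and a Borel link.*

(ii) *If $\Delta=0$ and $\phi$ is not monotone on $I$, then $\mathbb E\operatorname{Var}(W_0\mid Z_0)>0$.*

The following two lemmas underlie all our results.

**Lemma 4.1.** *Under* (H₁), *the limits $d$ and $D$ exist and $0<d\le1\le D$. Moreover:*

(a) *for $\mu$-almost every $u$, $\mu(B(u,t))=t^{d+o(1)}$ as $t\to0$;*

(b) *for every normal $u\in I$, $\mu(B(u,t))=t^{D+o(1)}$, this mass being zero for small $t$ if $D=\infty$;*

(c) *if $\nu$ is not uniform, then $d<1$. If $\nu$ is uniform, then $d=D=1$ and $\mu$ is equivalent to Lebesgue measure on $I$.*

**Lemma 4.2.** *Under* (H₁) *and* (H₂), *$\mu$-almost every $w$ has finitely many partners, all of them normal. The point $w$ and its partners are interior to $I$, and $\phi'$ vanishes at none of them.*

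**Proof of Theorem 4.1.** Iterating (2.1) gives
$$b^jW_i\equiv W_{i-j}\pmod 1. \tag{4.1}$$
If $\Delta>0$, then $\nu$ is not uniform. By (4.1) and the ergodic theorem, $W_0$ is almost surely not normal. Choose a Borel set of full measure consisting of non-normal points whose partners are all normal. The map $\phi$ is injective on this set, so it has a Borel inverse there.

In case (ii), $\phi$ maps two disjoint subintervals of $I$ diffeomorphically onto the same interval. By Lemma 4.1(c), $\mu$ has an almost everywhere positive density on both. Hence, with positive probability, the conditional law of $W_0$ given $Z_0$ has at least two atoms. □

In the remaining theorems, the exceptional null set of points $w$ depends only on the law of the driving process and on $\phi$.

### 4.2. The almost complete rate and its lower bound

Put $f_w(u)=\min(1,|u-w|^\beta)$.

**Theorem 4.2.** *Assume* (H₁)–(H₃) *and $\Delta>0$. For $\mu$-almost every $w$ and every $\eta>0$, the following hold.*

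(i) *Under* (H₄) *and* (H₅),
$$|\widehat r_n-f(w)|\le n^{\eta}\Big(h_n^\gamma+\frac1{\sqrt{nh_n^d}}\Big)\qquad\text{a.co.}$$
*For $\alpha=1/(2\gamma+d)$, this gives the rate $n^{-\gamma/(2\gamma+d)+\eta}$.*

(ii) *If $f=f_w$, every sequence $T_n$ of monotone averages satisfies*
$$\mathbb P\big(|T_n-f(w)|\ge n^{-\gamma/(2\gamma+d)-\eta}\big)\longrightarrow1.$$

Let $N_n(u,t)=\#\{i\le n:W_i\in B(u,t)\}$ and $A(t)=\{i\le n:|Z_i-z|\le t\}$. We need two counting lemmas.

**Lemma 4.3.** *Assume* (H₁). *Suppose $\mu(B(u,t))=t^{\kappa+o(1)}$ with $0<\kappa\le\infty$, and let $t_n=cn^{-\alpha}$ with $c,\alpha>0$. Then a.co. $N_n(u,t_n)\le n^{(1-\alpha\kappa)_++o(1)}$. If $\alpha\kappa<1$, then a.co. $N_n(u,t_n)=n^{1-\alpha\kappa+o(1)}$.*

Fix $w$ satisfying Lemmas 4.1(a) and 4.2. By compactness, for small $t$,

$$\bigcup_uB(u,ct)\subset\{y\in I:|\phi(y)-z|\le t\}\subset\bigcup_uB(u,Ct), \tag{4.2}$$

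where $u$ runs over $w$ and its partners, and the balls on the right are disjoint. Call $i\in A(t)$ a *true neighbour* if $W_i\in B(w,Ct)$, and a *false neighbour* otherwise. For $t_n=cn^{-\alpha}$ with $0<\alpha<1/d$, Lemmas 4.1–4.3 give, a.co.,

$$|A(t_n)|=n^{1-\alpha d+o(1)},\qquad \#\{\text{false neighbours}\}\le n^{(1-\alpha D)_++o(1)}. \tag{4.3}$$

**Lemma 4.4.** *Assume* (H₁), (H₂) *and $\Delta>0$, and let $w$ be as above. If $t_n=cn^{-\alpha}$ with $0<\alpha\le1/(2\gamma+d)$, then a.co.*
$$\sum_{i\in A(t_n)}f_w(W_i)\ge n^{1-\alpha(d+\gamma)-o(1)}.$$

**Proof of Theorem 4.2.** Consider weights $\omega_i$ that sum to one and depend only on the $W_i$. Given the $W_i$, the error $\sum\omega_iY_i-f(w)$ has law $\mathcal N(B_n,s_n^2)$, where

$$B_n=\sum_i\omega_i\big(f(W_i)-f(w)\big),\qquad s_n^2=\sum_i\omega_i^2. \tag{4.4}$$

(i) Both $\sum K_i$ and $\sum K_i^2$ lie between $c|A(h_n/2)|$ and $|A(h_n)|$. True neighbours contribute at most $Ch_n^\beta$ to $|B_n|$. False neighbours contribute at most a constant times their share of the weight, and there are none if $w$ has no partner. So (4.3) gives, a.co.,

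$$s_n^2=\frac{n^{o(1)}}{nh_n^d},\qquad |B_n|\le n^{o(1)}\Big(h_n^\gamma+\frac1{nh_n^d}\Big). \tag{4.5}$$

The centred Gaussian term is a.co. at most $s_n\log n$ in absolute value. This proves (i).

(ii) Put $\alpha_*=1/(2\gamma+d)$. We first show that, a.co., the mean of $f_w(W_i)$ over $A(t)$ is at least $n^{-\alpha_*\gamma-o(1)}$, simultaneously for all $t\ge n^{-\alpha_*}$.

Fix an integer $N$ and set $\alpha_k=k\alpha_*/N$. Given $t$, let $k\ge1$ be the least integer with $t\ge n^{-\alpha_k}$. By Lemma 4.4, the sum over $A(t)$ is at least $n^{1-\alpha_k(d+\gamma)-o(1)}$. Also $|A(t)|\le n^{1-\alpha_{k-1}d+o(1)}$, by (4.3) if $k\ge2$ and trivially if $k=1$. The mean is thus at least $n^{-\alpha_*\gamma-1/N-o(1)}$. Only finitely many radii were used and $N$ is arbitrary, so the claim follows.

A monotone average is a convex combination of the uniform averages over the nonempty sets $A(t)$. There are two cases.

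- If the radii $t\ge n^{-\alpha_*}$ carry at least half of this combination, then $B_n\ge n^{-\alpha_*\gamma-o(1)}$, because $f_w\ge0=f_w(w)$.
- Otherwise $A(n^{-\alpha_*})$ has weight at least $1/2$. The Cauchy–Schwarz inequality and (4.3) then give $s_n^2\ge1/(4|A(n^{-\alpha_*})|)=n^{-2\alpha_*\gamma-o(1)}$.

Hence a.co. $\max(B_n,s_n)\ge\tau_n:=n^{-\alpha_*\gamma-\eta/2}$. In that event the density of $\mathcal N(B_n,s_n^2)$ is at most $1/\tau_n$ on $[-\tau_n/2,\tau_n/2]$. For large $n$, the conditional probability of an error smaller than $n^{-\eta/2}\tau_n$ is therefore at most $2n^{-\eta/2}$. □

### 4.3. The asymptotic normality

**Theorem 4.3.** *Assume* (H₁)–(H₅) *and $\Delta>0$, and let $s_n=(\sum K_i^2)^{1/2}/\sum K_i$. For $\mu$-almost every $w$:*

(i) *if $\alpha>1/(2\gamma+d)$, then $(\widehat r_n-f(w))/s_n\to\mathcal N(0,1)$ in distribution;*

(ii) *if $\alpha<1/(2\gamma+d)$ and $f=f_w$, this ratio tends to $+\infty$ in probability.*

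**Proof.** By (4.4), the ratio is $B_n/s_n$ plus a standard normal variable. In case (i), (4.5) gives $B_n/s_n\to0$. In case (ii), Lemma 4.4 with $t_n=h_n/2$ and (4.3) give $B_n\ge n^{-\alpha\gamma-o(1)}$. Since $s_n=n^{-(1-\alpha d)/2+o(1)}$, we get $B_n/s_n\to\infty$. □

### 4.4. Attaining the minimax exponent

**Theorem 4.4.** *Assume* (H₁)–(H₃) *and $\Delta>0$. For $\mu$-almost every $w$ and every $\eta>0$, the following hold.*

(i) *Under* (H₄) *and* (H₅) *with $\alpha=1/(2\beta+d)$,*
$$|\widetilde r_n-f(w)|\le n^{-\beta/(2\beta+d)+\eta}\qquad\text{a.co.}$$

(ii) *Let $\mathcal F$ be the class of functions bounded by 1 and $\beta$-Hölder with constant 1. Every sequence $T_n$ of estimators, even with access to $(W_i,Y_i)_{i\le n}$, satisfies*
$$\liminf_n\ \sup_{f\in\mathcal F}\ \mathbb P_f\big(|T_n-f(w)|\ge n^{-\beta/(2\beta+d)-\eta}\big)\ge\tfrac12.$$

Part (i) rests on the fact that a point and its partner cannot have the same history of scores.

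**Lemma 4.5.** *Assume* (H₁) *and* (H₂). *For all but countably many $w\in I$ and each partner $w'$ of $w$, there is $j\ge1$ such that the finite sets $\phi(I\cap(b^jw+\mathbb Z))$ and $\phi(I\cap(b^jw'+\mathbb Z))$ are disjoint.*

**Proof of Theorem 4.4.** (i) Since $\mu$ has no atoms, we may assume that Lemma 4.5 applies to $w$. Fix a partner $w'$ and its lag $j$, and let $\delta>0$ be the distance between the two finite sets.

Suppose $|W_i-w|\le Ch_n$. By (4.1), $W_{i-j}$ is within $Cb^jh_n$ of a point of $b^jw+\mathbb Z$. For large $n$ this point lies in $I$, because $I$ is closed and contains $W_{i-j}$. The same holds with $w'$ in place of $w$.

Consequently, for large $n$, a true neighbour $i$ and a false neighbour $i'$ near $w'$ satisfy $|Z_{i-j}-Z_{i'-j}|\ge\delta/2$. Their labels differ once $L_n\ge\max(j,2/\delta)$. There are finitely many partners. So, beyond a deterministic rank, no label is shared by a true and a false neighbour.

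There are at most $(CL_n)^{L_n}=n^{o(1)}$ labels. By (4.3), the selected label a.co. has weight at least $n^{1-\alpha d-o(1)}$. Since $D>d$ and $\alpha d<1$, this exceeds the total weight of all false neighbours. The selected label therefore contains a true neighbour, and hence no false one.

In (4.4) we now have $|B_n|\le Ch_n^\beta$ and $s_n^2\le n^{-(1-\alpha d)+o(1)}$. This proves (i).

(ii) We use Le Cam's two-point method. Take $t=n^{-\alpha'}$ with $0<\alpha'-1/(2\beta+d)<\eta$. Let $f_0=0$ and $f_1(u)=(t^\beta-|u-w|^\beta)_+$. Both belong to $\mathcal F$. The Kullback–Leibler divergence between the two laws of the data is
$$\frac n2\int f_1^2\,d\mu\le nt^{2\beta}\mu(B(w,t))\longrightarrow0.$$
Thus, under one of them, the error is at least $t^\beta/2$ with probability at least $1/2-o(1)$. □

## 5. DISCUSSION AND APPLICATIONS

### 5.1. On the exponent $\Delta$

When $m=b-1$, the digits are the innovations themselves, and
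$$\Delta=\sum_{e=0}^{b-1}\Big(p_e-\frac1b\Big)\log_bp_e.$$
This is the symmetrized Kullback–Leibler divergence from the uniform law. When $m<b-1$, we have $\Delta=\infty$.

The loss in Theorem 4.2 can be substantial. For $b=2$ and Bernoulli$(1/4)$ innovations, $d\approx0.811$ and $\Delta\approx0.396$. At a typical point with a partner, the best exponent of a monotone average for Lipschitz regression is about $0.247$. The screened estimator has exponent about $0.356$.

### 5.2. A design on which every nonzero index works

Let $(e_j)$ be an orthonormal basis of $H$ and take
$$\Gamma(u)=\sum_{j\ge1}\frac{u^{2j-1}}{((2j-1)!)^2}\,e_j.$$
For $\theta\ne0$, $\phi$ is a nonzero odd entire function of order at most $1/2$. It is not periodic, since a nonconstant periodic entire function has order at least one. It is not symmetric about any $s\ne0$, since it would then have period $4s$. Hence (H₂) holds for every nonzero index.

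Suppose $f$ is nondecreasing and Lipschitz. Then the $Y_i$ and all coordinates of the $X_i$ are nondecreasing functions of independent variables. They are associated [9], and hence quasi-associated, see [7]. The coordinates of $\Gamma$ have summable Lipschitz constants on $I$, so the covariance coefficients of [6] satisfy $\lambda_{i,j}\le Cb^{-|i-j|}$. The phenomenon thus occurs for curves that are quasi-associated in the exact sense of [6], with geometric covariance decay.

### 5.3. Application to index selection and confidence intervals

The upper bounds hold almost completely. They therefore survive any data-driven choice of $\theta$ from a fixed finite set of indices satisfying (H₂), with $\gamma$ replaced by $\min(\beta,\Delta)$ for the kernel estimator.

By Theorem 4.3, the usual normal interval with centre $\widehat r_n$ and standard error $s_n$ is asymptotically valid if $\alpha>1/(2\gamma+d)$. If $\alpha<1/(2\gamma+d)$, its coverage can tend to zero. When $\Delta<\beta$, undersmoothing with respect to $\beta$ alone is therefore not enough.

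## 6. THE SIMULATION DESIGN OF [6]

The quasi-associated simulation in [6], taken in its stationary version, has $b=m=10$, Binomial$(10,1/4)$ innovations, $H=L^2[-\pi,\pi]$ and
$$\Gamma(u)(t)=\cos(ut)+\sin(u+t)+0.2\,ut.$$

**Proposition 6.1.** *For this design,* (H₂) *holds for every $\theta$ except the odd functions with $\int t\,\theta(t)\,dt=0$. Moreover, $d<0.745$ and $\Delta>1$.*

**Proof.** We have $\phi(u)=\Phi(u)+c_1\sin u+c_2\cos u+c_3u$, where
$$\Phi(u)=\int\theta(t)\cos(ut)\,dt,\qquad c_3=0.2\int t\,\theta(t)\,dt.$$
The function $\Phi$ is entire and even, and tends to zero at $\pm\infty$. If $c_3\ne0$, then $\phi(u)/u\to c_3$ at both infinities. This excludes periods and symmetries.

Suppose that $c_3=0$ and that $\theta$ is not odd, so that $\Phi\not\equiv0$. If $\phi(s\pm u)=\phi(u)$ for all $u$, then $\Phi(s\pm u)-\Phi(u)$ is $2\pi$-periodic and tends to zero. It therefore vanishes. As $\Phi$ is even, it follows that $\Phi(u+s)=\Phi(u)$ for all $u$, which forces $s=0$. The only symmetry is thus about $0$, which is not interior to $I$.

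We turn to the exponents. We have $\mu(B(W_0,|I|b^{-J}))\ge\prod_{j<J}p_{\xi_{-j}}$. The law of large numbers and Lemma 4.1(a) give
$$d\log10\le-\sum_{e=0}^{10}p_e\log p_e<1.71443.$$

For $D$, we use the matrices of (7.1) below, which here are
$$M_a=\begin{pmatrix}p_a&p_{a-1}\\p_{10+a}&p_{9+a}\end{pmatrix},\qquad a=0,\dots,9.$$
Let $\zeta=(1,\,2\cdot10^{-5})^{\top}$. We have $p_{a-1}/p_a\le13.5$, $p_{10}/p_0=3^{-10}$, $p_9/p_0=10\cdot3^{-9}$ and $p_{10}\le p_1$. Hence $M_a\zeta\le1.00027\,p_a\zeta$ entrywise for every $a$. It follows that $\nu[a_1\dots a_J]\le C\,(1.00027)^J\prod_jp_{a_j}$, and so
$$D\log10\ge-\frac1{10}\sum_{a=0}^9\log p_a-0.00027>4.01886-0.00027.$$
Therefore $\Delta\log10>2.3041$, whereas $\log10<2.3026$. □

Thus $\gamma=\beta$ for every $\beta\le1$, although the margin is narrow. Take any index outside the exceptional subspace and $h_n=n^{-1/(2+d)}$. At almost every point, the ordinary kernel estimator then recovers a Lipschitz regression with error $O(n^{-0.364})$ almost completely.

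The independent design of [6] uses standard normal $W_i$. For it, the two-point argument of Theorem 4.4 shows that no estimator has a worst-case exponent above $1/3$, even when the $W_i$ are observed. In this asymptotic sense, the dependent design with a wrong index is easier than the independent design with the true one.

The cause is the marginal law, since the designs compared in [6] differ in their marginals as well as in their dependence. We make no claim about the sample size $n=150$ used there.

## 7. PROOFS OF THE INTERMEDIATE RESULTS

The measure $\mu$ is a homogeneous self-similar measure that is not a point mass. We use three published facts.

- **(F1)** There are $C,\sigma>0$ with $\mu(B(u,t))\le Ct^\sigma$ for all $u,t$, see [17, Proposition 3.2]. In particular, $\mu$ has no atoms.
- **(F2)** If $F\in C^2(\mathbb R)$ and $F''>0$, the Fourier transform of the image of $\mu$ under $F$ is $O(|t|^{-\sigma'})$ for some $\sigma'>0$ [17, Theorem 3.1]. Overlaps are allowed.
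- **(F3)** A probability measure with such Fourier decay is carried by normal numbers. This follows from [8], see also the introduction of [17].

### Proof of Lemma 4.1

We work with $V_i=W_i/b$, which changes neither local exponents nor normality. Since $W_0=bV_0=\xi_0+V_{-1}$, the law of $V_0$ modulo 1 is $\nu$, and $b^jV_0\equiv V_{-j}\pmod1$. The digits $a_1,a_2,\dots$ of $V_0$ are therefore stationary and ergodic.

The limit $d$ is their entropy rate. The Shannon–McMillan–Breiman theorem gives $\nu[a_1\dots a_J]=b^{-J(d+o(1))}$ almost surely, and (F1) gives $d>0$.

*Step 1: intervals and balls.* Let $I_J(y)$ be the $b$-adic interval of length $b^{-J}$ containing $y$. Suppose the digits $0$ and $b-1$ both have limiting frequencies less than one in $y$. This holds for normal $y$, and almost surely for $y=V_0$ because $\nu$ has no atoms.

A run of either digit starting at position $J+1$ then has length $o(J)$. Hence
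$$B(y,b^{-J-o(J)})\subset I_J(y)\subset B(y,b^{-J}).$$
It suffices to prove (a) and (b) for the intervals $I_J(y)$.

If $m<b-1$, the digits of $V_0$ are the innovations, and (a) follows. The digit $b-1$ never occurs, so $D=\infty$ and no normal number lies in the support. This gives (b). In Steps 2 and 3 we assume $m\ge b-1$.

*Step 2: matrices.* Let $\mathcal S=\{s\in\mathbb Z:0\le s<m/(b-1)\}$. Define
$$M_a(s,s')=p_{bs+a-s'}\quad(s,s'\in\mathcal S),\qquad M_v=M_{a_1}\cdots M_{a_J}. \tag{7.1}$$
Let $\|M\|$ be the sum of the entries of $M$, and put $q(s)=\mathbb P(s\le V_0<s+1)$. The recursion $bV_0=\xi_0+V_{-1}$ gives
$$\mathbb P(V_0\in s+[v])=(M_vq)(s).$$

The sum $\Sigma_J=\sum_{j=1}^Jb^{J-j}\xi_j$ takes every integer value from $0$ to $m(b^J-1)/(b-1)$. Hence $V_0$ has support $[0,m/(b-1)]$ and $q>0$. In particular, $\nu[v]$ is comparable to $\|M_v\|$, uniformly in $v$.

Let $k_v$ be the integer with digits $v$. Then
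$$M_v(s,s')=\mathbb P(\Sigma_J=b^Js+k_v-s').$$
Indeed, if $s'\in\mathcal S$, $0\le e\le m$ and $(s'+e-a)/b$ is an integer, this integer lies in $\mathcal S$. So the matrix product counts every sequence of innovations with the required sum. Taking $k_v=\max\mathcal S$ and $J$ large, we obtain a word $v_0$ for which all entries of $M_{v_0}$ are positive.

Now let $y\in(0,m/(b-1))$ be irrational, with digits $a_j$ in which $v_0$ occurs. Row $\lfloor y\rfloor$ of $M_{a_1\dots a_J}$ is never zero, because $y$ is in the support. At the end of the first occurrence of $v_0$ this row is strictly positive. It then dominates a positive multiple of the sum of all rows, and right multiplication preserves this. Thus, for large $J$,
$$c_y\,\nu[a_1\dots a_J]\le\mathbb P(V_0\in I_J(y))\le\nu[a_1\dots a_J]. \tag{7.2}$$
Since $\nu[v_0]>0$, this applies almost surely to $y=V_0$, which proves (a). It also applies to every normal $y$ in the support.

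*Step 3: normal points.* Put $\Lambda(v)=\log\|M_v\|$. Since $\prod_jp_{a_j}\le\|M_v\|\le|\mathcal S|^2$, we have $|\Lambda(v)|\le C|v|$ for nonempty words. Positivity of $M_{v_0}$ gives a constant $C_0$ such that
$$|\Lambda(vv')-\Lambda(v)-\Lambda(v')|\le C_0\qquad\text{whenever } v \text{ ends with } v_0. \tag{7.3}$$

Fix a word of length $N$ that ends with $v_0$. Cut the expansion of a normal number into pieces after each occurrence of this word. There are $(b^{-N}+o(1))J$ cuts among the first $J$ digits.

Whether a piece equal to $v$ starts at a given position depends on only $N+|v|$ digits. Such pieces therefore have a frequency $\rho_v$ that is the same for every normal number. Moreover $\sum_v\rho_v|v|=1$, because in a two-sided sequence of independent uniform digits the origin almost surely belongs to exactly one finite piece.

For any $\eta>0$, pieces from a suitable finite list thus cover all but $(\eta+o(1))J$ of the first $J$ digits. As $|\Lambda(v)|\le C|v|$, the sum of $\Lambda$ over all pieces of $a_1\dots a_J$, including the two end pieces, is $J\sum_v\rho_v\Lambda(v)+o(J)$.

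By (7.3), every limit point of $\Lambda(a_1\dots a_J)/J$, for every normal number, lies within $C_0b^{-N}$ of $\sum_v\rho_v\Lambda(v)$. Since $N$ is arbitrary, the limit exists and is the same for all normal numbers.

Lebesgue-almost every number is normal. By bounded convergence, $D$ exists and this common limit is $-D\log b$. Together with (7.2), this proves (b).

*Step 4: part (c).* Jensen's inequality gives $d\le1\le D$. By subadditivity of entropy, $d$ is the infimum of the terms defining it. So $d=1$ forces $\nu[v]=b^{-|v|}$ for all $v$.

Conversely, let $\nu$ be uniform. Then $d=D=1$, $m\ge b-1$, and $\mu$ is absolutely continuous. By (7.2) and Lebesgue's differentiation theorem, its density is positive almost everywhere on $I$. □

### Proof of Lemma 4.2

By (H₂), $\phi$ is not constant. Let $E$ be the finite set of its values at the endpoints of $I$ and at its critical points in $I$. The set $I\cap\phi^{-1}(E)$ is finite, hence $\mu$-null.

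Its complement in $I$ is a finite union of open intervals. Each is mapped diffeomorphically by $\phi$ onto a component of $\mathbb R\setminus E$. On each such interval $U$, the partners are therefore given by finitely many analytic functions $g$ with values in the interior of $I$, satisfying
$$\phi\circ g=\phi,\qquad g'\ne0,\qquad g(u)\ne u.$$
This proves everything except normality.

We first observe that
$$\phi(\kappa u+s)=\phi(u)\ \text{ on }\mathbb R\quad\Longrightarrow\quad|\kappa|=1. \tag{7.4}$$
Otherwise $u\mapsto\kappa u+s$ or its inverse is a contraction, and iterating it shows that $\phi$ is constant.

No branch $g$ is affine. If one were, the identity $\phi\circ g=\phi$ would extend to $\mathbb R$ by analyticity. By (7.4), $g$ would be a nonzero translation, or a reflection about the interior point $(u+g(u))/2$ of $I$. Both are excluded by (H₂). So $g''$ has at most countably many zeros in $U$.

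For $\mathbf e=(e_0,\dots,e_{J-1})\in\{0,\dots,m\}^J$, put $S_{\mathbf e}(u)=\sum_{j<J}b^{-j}e_j+b^{-J}u$. Call $\mathbf e$ *good* if $S_{\mathbf e}(I)\subset U$ and $g''$ does not vanish on $S_{\mathbf e}(I)$.

For good $\mathbf e$, one of the functions $\pm g\circ S_{\mathbf e}$ extends from $I$ to a $C^2$ function on $\mathbb R$ with positive second derivative. By (F2) and (F3), $g(S_{\mathbf e}(W_{-J}))$ is almost surely normal. This holds simultaneously for the countably many good $\mathbf e$.

Finally, $W_0=S_{(\xi_0,\dots,\xi_{1-J})}(W_{-J})$ for every $J$. If $W_0\in U$ and $g''(W_0)\ne0$, the sequence $(\xi_0,\dots,\xi_{1-J})$ is good for large $J$. Hence $g(W_0)$ is almost surely normal on the event $\{W_0\in U\}$. □

### Proof of Lemma 4.3

Let $k=\lceil\log^2n\rceil$ and $W_i'=\sum_{j<k}b^{-j}\xi_{i-j}$. For large $n$, $|W_i-W_i'|\le t_n/4$. So $N_n(u,t_n)$ lies between the numbers of $W_i'$ in $B(u,3t_n/4)$ and in $B(u,5t_n/4)$.

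The $W_i'$ are independent within each residue class modulo $k$. Each of these two numbers is therefore a sum of $k$ binomial variables. A binomial variable $T$ with mean $\lambda$ satisfies $\mathbb Ee^{\pm T}\le\exp(\lambda(e^{\pm1}-1))$, and hence
$$\mathbb P(T>2\lambda+k)\le e^{-k},\qquad\mathbb P(T<\lambda/2-k)\le e^{-k}.$$
With probability at least $1-2ke^{-k}$, we obtain
$$\frac n2\,\mu(B(u,t_n/2))-k^2\le N_n(u,t_n)\le2n\,\mu(B(u,2t_n))+k^2.$$
The failure probabilities are summable and $k^2=n^{o(1)}$. □

### Proof of Lemma 4.4

Since $\gamma>0$, we have $\alpha(d+\gamma)<1$.

Suppose first that $\gamma<\beta$. Then $w$ has a partner $w'$, and $d+\gamma=D$. The function $f_w$ is bounded below by a positive constant near $w'$. By (4.2), the sum is at least $cN_n(w',ct_n)$. As $w'$ is normal, Lemmas 4.1(b) and 4.3 show that this is a.co. $n^{1-\alpha D+o(1)}$.

Suppose now that $\gamma=\beta$, and fix $\eta>0$. Almost completely, $B(w,ct_n)$ contains $n^{1-\alpha d+o(1)}$ observations, while $B(w,n^{-\alpha-\eta})$ contains at most $n^{(1-(\alpha+\eta)d)_++o(1)}$. The second number is negligible compared with the first, because $d>0$ and $\alpha d<1$. Each remaining observation belongs to $A(t_n)$ and contributes at least $n^{-(\alpha+\eta)\beta}$ to the sum. Since $\eta$ is arbitrary, the result follows. □

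### Proof of Lemma 4.5

Take $U$ and $g$ as in the proof of Lemma 4.2. For integers $j\ge1$, $k$ and $k'$, the function
$$\Psi_{j,k,k'}(u)=\phi(b^ju-k)-\phi(b^jg(u)-k')$$
is analytic on $U$. Discard the zeros of all those functions that are not identically zero. Discard also the points where $|g'|=1$. Since $g$ is not affine, only countably many points are discarded.

Let $w\in U$ be a remaining point and $w'=g(w)$. Suppose the conclusion fails. Then for every $j$ there are points $u_j=b^jw-k_j$ and $u_j'=b^jw'-k_j'$ in $I$, with $k_j,k_j'$ integers and $\phi(u_j)=\phi(u_j')$. By the choice of $w$, $\Psi_{j,k_j,k_j'}$ vanishes on all of $U$.

For any real $t$ and all large $j$, evaluation at $w+b^{-j}t$ gives
$$\phi(u_j+t)=\phi\Big(u_j'+b^j\big(g(w+b^{-j}t)-g(w)\big)\Big).$$
Pass to a subsequence along which $u_j\to u_\infty$ and $u_j'\to u_\infty'$. Then
$$\phi(u_\infty+t)=\phi(u_\infty'+g'(w)t)\qquad\text{for all } t.$$
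By (7.4), $|g'(w)|=1$, which is a contradiction. There are finitely many pairs $(U,g)$, so the lemma follows. □
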